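\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{times}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Fashion Freezes or Anything Goes: A Sharp Threshold for the One-Dimensional Conformity--Uniqueness Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{{\Large Abstract}} \vspace{1mm}
Golman, Jain and Saraf proposed that trends and fads arise because people want to resemble their neighbors in a social network without matching any of them. We determine which patterns of aggregate popularity this theory can produce as the network varies, when identity is one-dimensional and there are at least twelve styles. Let $\lambda$ be the weight on uniqueness, and let each person observe at most $k\ge5$ others. If $\lambda k\le1$, better-reply dynamics freeze on every network. If $\lambda k>1$, every stationary sequence of popularity shares is approximated in the long run, from every initial condition, on a specially constructed directed network, up to a mirror image and a choice of time unit. (For $\lambda>5$ we require best replies.) In this regime the next fad can be nearly independent of everyone's present behavior, and forecasting long-run shares is PSPACE-hard. Finally, for best replies, any $\lambda>0$ and no bound on degrees, we characterize the continuous stationary processes that can be approximated without rescaling time. They are exactly those in which no style loses adherents faster than people revise their choices.

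\vspace{4mm}
\noindent {\bfseries Keywords}: Conformity $|$ Games on Social Networks $|$ Popularity Cycles $|$ Uniqueness $|$ Universality

\section*{Introduction}
Names, clothing styles and musical genres rise and fall in popularity, and the records of these movements are the main evidence that a theory of fashion must explain. The movements have been attributed to status competition \citep{Pesendorfer}, to random copying \citep{Hahn}, and to the transmission of preferences \citep{Acerbi}. \citet{GJS} offered an especially economical account. Everybody has the same preferences: to be close to the average of the people she observes, and to match as few of them as possible. Which histories of popularity can such people generate, and which would refute the theory?

The theorems available for this model concern whether individuals stop changing. The dynamics converge in a well-mixed population, and they converge without the uniqueness motive. On a directed triangle with $\lambda>1$ there is no equilibrium. Simulations show persistent change on clustered directed networks \citep{GJS,GBJS}. Related models with separate conformist and rebel types can oscillate collectively \citep{Zhang,Touboul} and can lack pure equilibria on sparse random networks \citep{Cao}. Non-convergence alone, however, says little about popularity. Individuals can keep switching while every style's share stays almost constant.

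Here we answer the question for one-dimensional identities with at least twelve styles. When people observe at most $k\ge5$ others, there are only two cases. If $\lambda k\le1$, every society freezes. If $\lambda k>1$, then in the long run a suitable network imitates any prescribed stationary sequence of popularity shares, up to reflection and a change of time unit. This holds for better replies when $\lambda\le5$ and for best replies in general. When time is measured by the rate of revision, people choose best replies, and degrees are unrestricted, a single inequality is the theory's entire long-run implication for popularity.

These results belong to the tradition of ``anything goes'' theorems for excess demand \citep{Sonnenschein,Mantel,Debreu} and for competing species \citep{Smale}. The closest one in game theory is due to \citet{Andrade}. They choose a payoff matrix whose replicator dynamics approximate a given flow for a finite time, on a subset of the state space and after a change of coordinates. In our setting the utility function is fixed and common to all, and only the network may be chosen. The approximation concerns the actual popularity shares, holds at all late times, and holds from every initial profile. Our hardness result has precedents for general graphical games \citep{Fabrikant} and for the existence of equilibria in directed anti-coordination games \citep{Kun}.

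The proofs use classical devices: threshold logic \citep{McCulloch}, the state-holding element of \citet{Muller}, ring oscillators and clocked registers. The requirement that a system recover from any state is Dijkstra's \citeyearpar{Dijkstra} self-stabilization. The main obstacle is particular to this game. Utility depends only on differences between styles, so nobody has a fixed point of reference, and just above the threshold people are almost pure conformists. We overcome this by modifying the frustrated odd cycle of \citet{GJS}. Our cycle can come to rest, but only by stretching across the whole range of styles. It then serves as a ruler for everyone else.

\section*{Model 1: Identity Expression with Limited Attention}
Each of $N$ people chooses a style $x_i\in S=\{0,\dots,W\}$. We assume $W\ge11$ throughout. Person $i$ observes a nonempty set $\eta(i)$ of other people, whose size is her \emph{degree}. Observation need not be mutual. As in \citet{GJS}, her utility at the profile $X$ is
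\begin{equation}
u_i(X)=-\bigl(x_i-\bar x_{\eta(i)}\bigr)^2-\lambda\,\bigl|\{j\in\eta(i):x_j=x_i\}\bigr|,
\label{Utility}
\end{equation}
where $\bar x_{\eta(i)}$ is the mean style of her neighbors and $\lambda\ge0$. In this first model all degrees are at most $k$.

\begin{definition}[Dynamics]
People receive opportunities to revise at the times of independent Poisson processes of rate one. Under a \emph{better-reply dynamics}, a person who is at a best reply stays there. Any other person who receives an opportunity moves to a strictly better reply, with probabilities that depend only on the current profile and are positive for each best reply. It is a \emph{best-reply dynamics} if only best replies are chosen. We call a better-reply dynamics \emph{admissible} if $\lambda\le5$ or if it is a best-reply dynamics.
\end{definition}

This is the continuous-time form of selecting one person at random in each step. The simulations of \citet{GJS} use $W=199$, $k=5$ and $\lambda=1.5$. For these values random search for a better reply is admissible.

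Let $\Delta$ be the set of probability distributions on $S$, with total variation distance $\Vert\cdot\Vert$. The \emph{popularity} vector $p(t)\in\Delta$ lists the share of people using each style at time $t$. The reflection $x\mapsto W-x$ is a symmetry of the game, so no network can favor one end of $S$ from all initial profiles. We therefore allow a run of the dynamics to be read in either orientation. We write $\tilde p$ for $p$ or its mirror image, where the choice may depend on the run but not on time.

\begin{definition}[Attainability]
A stationary process $Y$ with values in $\Delta$, indexed by the integers or the reals, is \emph{attainable} if for all $\varepsilon,h>0$ there are a network with $N\ge1/\varepsilon$ and a time unit $T>0$ with the following property. From every initial profile and for all sufficiently large $t$, the dynamics can be coupled with $Y$ so that, with probability at least $1-\varepsilon$,
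\[\Vert\tilde p(t+sT)-Y(s)\Vert\le\varepsilon\quad\text{for all indices }s\in[0,h].\]
\end{definition}

\section*{Results: Popularity with Limited Attention}
\begin{theorem}
If $\lambda k\le1$, then on every network with degrees at most $k$, every better-reply dynamics almost surely reaches a pure Nash equilibrium.
\label{Freeze}
\end{theorem}

All proofs are in the Supplementary Materials. Theorem~\ref{Freeze} is the easy side of the threshold. The game is supermodular in this range, so a standard argument applies \citep{Topkis,Friedman}. Our main result is that, as soon as the inequality fails, popularity can follow any hidden Markov model.

\begin{theorem}
Suppose $k\ge5$ and $\lambda k>1$. Let $P$ be a transition matrix on a finite set $Q$, let $\pi:Q\to\Delta$, let $h$ be a positive integer, and let $\varepsilon>0$. There is a time unit $T$ such that for every sufficiently large $N$ there are a network of $N$ people with degrees at most $k$, a set $R$ of profiles, and a map $q:R\to Q$, for which the following hold under every admissible dynamics.
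\begin{enumerate}
\item[(a)] From every initial profile, $\liminf_{t\to\infty}\Pr(X(t)\in R)\ge1-\varepsilon$.
\item[(b)] Given $X(t)=X\in R$, the orientation of the run is determined, and the future can be coupled with a $P$-chain $(Z_j)$ started at $Z_0=q(X)$ so that, with probability at least $1-\varepsilon$,
\[\Vert\tilde p(t+jT)-\pi(Z_j)\Vert\le\varepsilon\quad\text{for }j=1,\dots,h.\]
\end{enumerate}
\label{Universal}
\end{theorem}

\begin{corollary}
Fix $k\ge5$ and consider admissible dynamics on networks with degrees at most $k$. If $\lambda k\le1$, every attainable stationary sequence is constant in time. If $\lambda k>1$, every stationary sequence is attainable.
\label{Dichotomy}
\end{corollary}

Corollary~\ref{Dichotomy} leaves no intermediate regime in which fashion moves but obeys some law. With five neighbors, any $\lambda>1/5$ permits cycles of any shape, chaotic sequences, and the stationary fluctuations of a random copying model. This is well below the range $\lambda>1$ in which non-convergence was originally proved.

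Part (b) of Theorem~\ref{Universal} conditions on the entire profile, so it also gives a strong form of unpredictability. Take $Q=S$, let $\pi(x)$ be the point mass at $x$, and let every row of $P$ be uniform. With high probability, almost everybody wears the same style at each of the next $h$ dates. Yet these styles are nearly independent and uniform, even to an observer who knows the network and every individual's history. Long-run averages can be hard to predict as well.

\begin{corollary}
Fix $W\ge11$, $k\ge5$ and $\lambda>1/k$. Given a network with degrees at most $k$, it is PSPACE-hard to distinguish the following two cases, each required to hold for every initial profile and every admissible dynamics:
\[\liminf_{t\to\infty}\mathbb E\,[p_0(t)+p_W(t)]\ge0.9\qquad\text{or}\qquad\limsup_{t\to\infty}\mathbb E\,[p_0(t)+p_W(t)]\le0.1.\]
\label{Hard}
\end{corollary}

The time unit in Theorem~\ref{Universal} is long compared with the time between one person's opportunities. We next ask whether the theory says more to an observer who knows how often people revise.

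\section*{Model 2: Identity Expression with a Known Revision Rate}
We keep the utility function~(\ref{Utility}), remove the bound on degrees, and consider best-reply dynamics. A process indexed by the reals is \emph{attainable in real time} if it is attainable with $T=1$.

\section*{Results: Popularity in Real Time}
\begin{theorem}
Suppose $\lambda>0$, degrees are unrestricted, and people choose best replies. A stationary process $Y$ with continuous paths in $\Delta$ is attainable in real time if and only if, almost surely,
\begin{equation}
Y_x(t+s)\ge e^{-s}\,Y_x(t)\qquad\text{for all }x\in S,\ t\in\mathbb R,\ s\ge0.
\label{Speed}
\end{equation}
\label{RealTime}
\end{theorem}

Inequality~(\ref{Speed}) says only that people who have had no opportunity to revise keep their styles. It would hold for any preferences. Thus conformity and uniqueness add no restriction of their own. In particular, the set of attainable processes is the same for all $\lambda>0$.

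\section*{Discussion}
\citet{GJS} argued that, in their framework, complex trends require both a uniqueness motive and network structure. Under the assumptions above, these two ingredients suffice for trends of every kind. No differences in preferences, no status concerns and no external shocks are needed.

The same fact limits what aggregate data can show. If the network is unknown, a stationary record of popularity shares obeying~(\ref{Speed}) can be matched arbitrarily well with any positive $\lambda$. Features such as momentum, or the shape of a boom and bust, must therefore be tested jointly with assumptions about who observes whom. The threshold does give one prediction that needs little network information: perpetual change requires someone to observe more than $1/\lambda$ people.

Our theorems describe what is possible on some network. They do not describe typical networks. The networks we construct are hierarchical, some of their members are observed by very many others, and we give no useful bound on the time needed to reach the long run. We leave open the cases $k\le4$, identities with several dimensions, and general better replies when $\lambda>5$.

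\section*{Materials and Methods}
\subsection*{The Networks for Model 1}
The network has five parts. A \emph{ruler} observes nobody outside itself and eventually freezes with people at every interior style. Several \emph{rings} use the ruler to oscillate forever. One very long ring acts as a clock, and shorter rings act as coins. A \emph{processor} stores a state of the Markov chain and advances it once per clock cycle. A \emph{display} converts the stored state into styles. Finally a \emph{crowd}, which contains almost everybody, observes the display.

\subsection*{The Networks for Model 2}
Individuals revise at random times, but a large group that changes its best reply drains from one style to another along a predictable exponential curve. We use such groups as timers. Together they make any prescribed style the least crowded one at prescribed times, and the crowd follows.

\clearpage
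\appendix
\section*{Supplementary Materials}
\subsection*{Formal Definitions}
A person's \emph{sample} is the multiset of her neighbors' styles. If it has mean $m$ and contains $x$ exactly $\nu(x)$ times, her cost of choosing $x$ is
\[c(x)=(x-m)^2+\lambda\nu(x).\]
A style is \emph{free} if $\nu(x)=0$. A set or sample is \emph{tight} if it takes a single value, or exactly two values that differ by $2$. To \emph{update} a person is to move her to a best reply of our choosing, unless she is already at one. We use three elementary facts.
\begin{enumerate}
\item[(F1)] No best reply is farther from $m$ than a free style. In particular, no best reply exceeds the maximum of the sample by more than one.
\item[(F2)] A person whose sample stays fixed reaches a best reply within $W$ opportunities.
\item[(F3)] The dynamics are a finite Markov chain in which every finite sequence of updates has positive probability. So if a set of profiles cannot be left, and can be reached from every profile by updates, then it is almost surely entered.
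\end{enumerate}

\subsection*{Supplementary Results and Proofs}
\subsubsection*{Proof of Theorem~\ref{Freeze}}
For a person of degree $r\le k$, the cost $c(x)$ equals $\sum_{j\in\eta(i)}V(x-x_j)$ plus a term independent of $x$, where $V(z)=z^2/r+\lambda\mathbf 1_{z=0}$. The second difference of $V$ is $2/r-2\lambda\ge0$ at $0$ and is positive elsewhere. Hence $c$ is convex, and $c(x+1)-c(x)$ is nonincreasing in each neighbor's style.

As long as somebody would strictly gain from moving up by one, update her. By convexity she moves up, so this phase ends. Then, as long as somebody would strictly gain from moving down by one, update her. She moves down, so this phase also ends. During the second phase nobody comes to gain from moving up: the mover is at a best reply, and for everyone else $c(x+1)-c(x)$ can only increase. At the end nobody gains from a unit step, so by convexity the profile is an equilibrium. Apply (F3). \qed

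\subsubsection*{The Ruler}
From now on $\lambda>0$, and we take $k$ to be the least integer with $k\ge5$ and $\lambda k>1$. This can only lower the degree bound in Theorem~\ref{Universal}. Either $k=5$, or $\lambda\le1/(k-1)\le1/5$.

\begin{lemma}
\label{Samples}
Consider a sample of size $r$ with $\lambda r>1$.
\begin{enumerate}
\item[(a)] If the sample is tight, the best replies are the styles at distance exactly one from all of its entries. They form a tight set of the opposite parity.
\item[(b)] Let $r\ge4$, $\lambda r\ne4$, $x\in S$ and $\sigma=\pm1$. Suppose $r-1$ entries equal $x+\sigma$, and the last equals $x$ if $\lambda r<4$ and $x+2\sigma$ if $\lambda r>4$. Then $x$ is the unique best reply.
\item[(c)] Let $\lambda=1$ and $r=3$. The set of best replies has diameter at most $2$, and it is tight if the sample has diameter at most $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We translate and reflect styles freely.

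(a) If all entries are $0$, then $c(\pm1)=1<\lambda r=c(0)$, and other styles cost at least $4$. If a fraction $\theta\in(0,1)$ of the entries are $1$ and the rest are $-1$, then $c(1)-c(0)=3-4\theta+\lambda r\theta>3(1-\theta)>0$. Likewise $c(-1)>c(0)$, and (F1) excludes all other styles.

(b) For the sample $(0,\dots,0,1)$, the values of $c-m^2$ at $-1,0,1$ are $1+2/r$, $\lambda(r-1)$ and $1-2/r+\lambda$. Elsewhere they are at least $4-4/r>1+2/r$. We have $c(0)-c(1)=(r-2)(\lambda-1/r)>0$ and $c(1)-c(-1)=\lambda-4/r$. So the unique minimizer over the integers is $1$ if $\lambda r<4$ and $-1$ if $\lambda r>4$.

(c) If $m$ is not an integer, take $m=1/3$. One of the styles $0,1$ occurs at most once and costs at most $13/9$, while styles outside $\{0,1\}$ cost at least $16/9$. Since $c(1)-c(0)\in\frac13+\mathbb Z$, the best reply is unique. If $m=0$, then $c(0)\le3$, so best replies lie in $\{-1,0,1\}$. A sample with mean $0$ and diameter at most $2$ is either $(0,0,0)$, which is covered by (a), or $(-1,0,1)$, whose unique best reply is $0$.
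\end{proof}

\begin{lemma}
\label{Ruler}
There is a network with degrees at most $k$, containing disjoint sets $L_0,\dots,L_W$ of $k$ people each, with the following properties. An equilibrium can be reached by updates from every profile. In every equilibrium, possibly after reflection, all of $L_i$ is at style $i$ for $1\le i\le W-1$, and also for $i=0,W$ if $\lambda<1$.
\end{lemma}
\begin{proof}
\emph{Construction.} A \emph{team} has $k$ members and an \emph{input}, which is a set of people. If $\lambda\ge1$, each member observes the input. If $\lambda<1$, an additional person, the captain, observes the input, and each member observes only the captain, so that her unique best reply is to copy the captain. We update a team by updating its captain, if any, and then its members. Afterwards all members are at best replies to the input, and they are unanimous if $\lambda<1$.

Arrange teams in the cyclic order
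\[L_0,\ L_1,\dots,L_W,\ F_{W-4},\dots,F_1,\ G,\ H.\]
Write $F_{W-3}=L_W$. Let $\ell_i$ denote a designated member of $L_i$, and also her style. Let $r=k$, $3$ or $1$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$, so that $\lambda r>1$. The inputs are as follows.
\begin{center}
\begin{tabular}{ll}
Team & Input\\ \hline
$L_i$, $1\le i\le W$ & all members of $L_{i-1}$\\
$F_i$, $1\le i\le W-4$ & $\ell_i$ and $k-1$ members of $F_{i+1}$\\
$G$ & $\lceil k/2\rceil$ members of $L_0$ and $\lfloor k/2\rfloor$ members of $F_1$\\
$H$ & $r$ members of $G$\\
$L_0$ & $r$ members of $H$
\end{tabular}
\end{center}
Whenever $H$ is best-replying, the best replies to the input of $L_0$ form a tight set. This follows from Lemma~\ref{Samples}(a) if $\lambda\ne1$, since that input is then unanimous, and from two applications of Lemma~\ref{Samples}(c) if $\lambda=1$.

Call a profile \emph{prepared} if $L_0$ is tight, agrees with its captain if it has one, and all other teams are best-replying. A \emph{round} updates all teams in order, starting with $L_0$. Updating $H$ and then performing a round leads from any profile to a prepared one. Rounds preserve preparedness, and every equilibrium is prepared.

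\emph{Prepared profiles.} In a prepared profile, Lemma~\ref{Samples}(a) shows that each $L_i$ is tight and that every member of $L_i$ is at distance one from every member of $L_{i-1}$. Call the profile \emph{stretched} if some member of $L_0$ and some member of $L_W$ are at distance $W$. The teams $L_i$ then have the positions stated in the lemma.

We claim that for $1\le i\le W-3$:
\begin{enumerate}
\item[($*$)] The best replies to the input of $F_i$ form a tight subset of $\ell_i+\{\pm1,\pm3\}$. If a member of $F_i$ is at $\ell_i+3\sigma$, where $\sigma=\pm1$, then a member of $L_W$ is at $\ell_i+(W-i)\sigma$.
\end{enumerate}
This is clear for $i=W-3$. Assume it for $i+1$, and translate so that $\ell_i=0$. Then $F_{i+1}$ is a tight subset of $\{0,\pm2,\pm4\}$. If the input of $F_i$ contains neither $4$ nor $-4$, it is tight, and its best replies lie in $\{\pm1\}$.

Otherwise suppose, by symmetry, that it contains $4$. Then $\ell_{i+1}=1$, and by induction a member of $L_W$ is at $W-i$. The input consists of one $0$, $s$ entries $2$ and $t\ge1$ entries $4$, where $s+t=k-1$. Its mean is $m=2+2(t-1)/k\in[2,4)$. The style $3$ is free, so (F1) excludes styles outside $\{1,2,3,4\}$. Moreover
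\begin{align*}
c(4)-c(3)&=3-4(t-1)/k+\lambda t>3-(3t-4)/k>0,\\
c(2)-c(3)&=-1+4(t-1)/k+\lambda s.
\end{align*}
If $t\ge2$, the second difference is at least $(3t-5)/k>0$. If $t=1$, then $s\ge3$ and $F_{i+1}$ is not unanimous, so $\lambda\ge1$ and the difference is again positive. The best replies therefore lie in $\{1,3\}$, which proves ($*$).

Suppose now that the prepared profile is not stretched. Then the input of $G$ is tight. Indeed $L_0\subseteq\{\ell_1\pm1\}$, so this is clear if $F_1\subseteq\{\ell_1\pm1\}$. Otherwise $F_1\subseteq\{\ell_1+\sigma,\ell_1+3\sigma\}$ for some $\sigma$, and a member of $L_W$ is at $\ell_1+(W-1)\sigma$. No member of $L_0$ can then be at $\ell_1-\sigma$, so all are at $\ell_1+\sigma$, and the input is tight. Applying Lemma~\ref{Samples}(a) to $G$, $H$ and $L_0$ in turn shows that the best replies to the input of $L_0$ have the opposite parity to $L_0$. Hence every equilibrium is stretched. Note also that in an unstretched prepared profile, the parity of $L_0$ determines the parity of the best replies to every team's input.

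\emph{Reaching an equilibrium.} Start from an unstretched prepared profile. In the next round all of $L_0$ must move. We can put it at a common style $y\ge1$, because the set of best replies to a tight sample is never $\{0\}$. The best replies of each later $L_i$ also change parity, so all its members must move too. We can therefore place the teams $L_i$ unanimously along any walk in $S$ that starts at $y$ and has steps $\pm1$.

Choose the walk $y,y-1,y,y-1,\dots$. The new profile is unstretched, so $G$ and $H$ must also move. Put $G$ at a common best reply, necessarily $y\pm1$, and put $H$ at $y$. The following round can then start by putting $L_0$ at $y-1$. Repeat this until a round starts by putting $L_0$ at $0$ while $H$ is at $1$.

In that round choose the walk $0,1,\dots,W$. By the computation above with $t=k-1$, each $F_i$ goes to $i+3$. The input of $G$ consists of $0$s and $4$s and has mean in $[8/5,2]$, so $G$ goes to $2$. Now $H$ at $1$ and $L_0$ at $0$ are both best-replying. This is an equilibrium.

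Finally, start from a stretched prepared profile, reflected so that $L_0\subseteq\{0,2\}$ has a member at $0$. All of $F_1$ is at most $4$, so by (F1) the best replies to the input of $L_0$ are at most $7<W$. If nobody in $L_0$ must move, we have an equilibrium. If $0$ is not a best reply, a round leads to an unstretched profile. If $0$ is a best reply, perform a round in which everyone in $L_0$ who must move goes to $0$. The profile remains stretched and more members of $L_0$ are at $0$, so this last case can occur at most $k$ times.
\end{proof}

All our networks contain this ruler, and its people observe nobody outside it. By (F3) it almost surely freezes. We define $\tilde p$ by its final orientation and name styles in that orientation. A \emph{constant at $x$} is a member of the frozen team $L_x$.

\subsubsection*{Gates, Rings and Displays}
We store bits on the \emph{lower rail} $\{4,5\}$ and the \emph{upper rail} $\{6,7\}$. On each rail the smaller style means $0$ and the larger means $1$.

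\begin{lemma}
\label{Gates}
There are gates, made of people with degrees at most $k$, whose best replies are as follows when their inputs lie on a common rail.
\begin{enumerate}
\item[] \emph{MAJ} shows the majority of three bits, on the other rail.
\item[] \emph{HOLD} shows the common value of two bits, on the other rail. If the bits differ, both styles of that rail are best replies.
\item[] \emph{NOT} shows the negation of one bit, on the same rail.
\end{enumerate}
Under admissible dynamics, if the people of a gate are on their rail, they remain there as long as its inputs remain on theirs.
\end{lemma}
\begin{proof}
MAJ and HOLD are single people who observe their inputs and two constants. If $b$ inputs show $1$, the means are as follows.
\begin{center}
\begin{tabular}{llll}
Gate & Input rail & Constants & Mean\\ \hline
MAJ & lower & $9,10$ & $6+(1+b)/5$\\
MAJ & upper & $1,2$ & $4+(1+b)/5$\\
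HOLD & lower & $8,9$ & $6+(1+b)/4$\\
HOLD & upper & $2,3$ & $4+(1+b)/4$
\end{tabular}
\end{center}
Both styles of the output rail are free and cost less than $1$, and every other style costs more than $1$. The claims for these gates follow.

For NOT, translate the rail to $\{0,1\}$. If $k$ is odd, one person observes the input $b$ and $(k-1)/2$ constants at each of $-1$ and $2$. Then $m=\frac12+\frac{2b-1}{2k}\in[0.4,0.6]$ and
\[c(1)-c(0)=(2b-1)(\lambda-1/k).\]
Thus $c(1-b)<c(b)<\frac14+\lambda$ and $c(1-b)\le0.36$. The styles $-1$ and $2$ cost more than $1+\lambda$, and the other styles off the rail cost at least $2.4^2=5.76$. So $1-b$ is the unique best reply, and if $\lambda\le5$ no better reply leaves the rail.

If $k$ is even, then $\lambda\le1/5$. A \emph{helper} observes only the input. From the rail, her only possible better reply is to copy it. The output person observes the input $b$, the helper $b'$, and $(k-2)/2$ constants at each of $-1$ and $2$. Now $m\in[1/3,2/3]$ and $c(1)-c(0)=2(b+b'-1)(\lambda-1/k)$. Styles on the rail cost less than $1$ and all others cost more. She is indifferent between $0$ and $1$ while $b'\ne b$, and her unique best reply is $1-b$ once $b'=b$.
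\end{proof}

Making some inputs of MAJ constant gives AND, OR and COPY. We can therefore build any Boolean circuit, inserting COPY gates to change rails and to make inputs distinct. A \emph{filter} is a chain of at least $W$ pairs of COPY gates, each pair going from the lower rail to the upper rail and back. A \emph{ring} is a NOT gate on the lower rail whose output is fed back to its input through a filter. We list the people of a ring in order as $y_1,\dots,y_n$, starting with the output of NOT and ending with the helper if there is one.

\begin{lemma}
\label{Rings}
Whatever the style of its input, updating a filter in order puts its last person on the lower rail. Under admissible dynamics, a ring of length $n$ almost surely enters a cycle of $2n$ phases, which it then traverses as a Poisson process of rate one. In this cycle $y_1,\dots,y_n$ change from $0$ to $1$ in order, and then from $1$ to $0$ in order.
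\end{lemma}
\begin{proof}
An upward COPY with input style $y$ has the sample $(y,4,5,9,10)$, with mean $m=(28+y)/5\ge5.6$. If $y\in\{6,8\}$, its best reply is $7$. Otherwise $6$ and $8$ are free, and by (F1) each best reply $z$ satisfies $6\le z\le\max(8,(16+2y)/5)$. In all cases $z\ge6$, and either $z\le8$ or $z<y$.

A downward COPY with input $y\ge6$ has the sample $(y,1,2,6,7)$, with mean $(16+y)/5$. Since $5$ is free, each best reply is at most $\max(5,(7+2y)/5)<y$. If $6\le y\le8$, the best reply is on the lower rail. So styles decrease strictly along the filter until some upward COPY is in $\{6,7,8\}$. All later gates are then on their rails.

In a ring, update $y_2,\dots,y_n$, then $y_1$, then $y_2,\dots,y_n$ again. Everybody is now on a rail and shows the same bit. In each of the $2n$ bit patterns $1^j0^{n-j}$ and $0^j1^{n-j}$, $1\le j\le n$, only $y_{j+1}$ (indices modulo $n$) is not best-replying, and her next opportunity produces the next pattern. Apply (F3).
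\end{proof}

Call a function $f:\{0,1\}^s\to S$ \emph{displayable} if there is an acyclic network with degrees at most $k$, reading constants and $s$ input bits, with the following property. If the inputs show $q$ and the people of the network are all best-replying, then the unique best reply of a designated output person is $f(q)$. By duplicating the network we can have any number of such output people.

\begin{lemma}
\label{Display}
Every function $f:\{0,1\}^s\to S$ is displayable.
\end{lemma}
\begin{proof}
Let $r=k$, except that $r=4$ if $\lambda k=4$ (in which case $k=5$). Then $r\ge4$, $\lambda r>1$ and $\lambda r\ne4$. The new people below have degree $r$.

First suppose $f$ takes values in $\{v,v+1\}$. For $v=4$ or $6$, use a Boolean circuit. For $v=5$, observe one person displaying $f-1$ and $r-1$ people displaying $f+1$, and apply Lemma~\ref{Samples}(a). For $v=3,2,1,0$ in turn, observe $r-1$ people displaying $f+1$ and one further person. If $\lambda r>4$, she displays $f+2$, and Lemma~\ref{Samples}(b) applies. If $\lambda r<4$, she is a constant at $v$, which exists even for $v=0$ because $\lambda<1$. Then Lemma~\ref{Samples}(b) applies where $f=v$, and Lemma~\ref{Samples}(a) applies where $f=v+1$. The cases $v=7,\dots,W-1$ are symmetric.

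Now suppose $f$ takes values in $[l,u]$ with $u-l\ge2$, and use induction on $u-l$. For each $q$, choose a sample of size $r$ in $[l,u]$ whose unique best reply is $x=f(q)$. If $l<x<u$, take $(x-1,x+1,\dots,x+1)$. If $x=l$ or $x=u$, take the sample of Lemma~\ref{Samples}(b) with $\sigma=1$ or $\sigma=-1$ respectively. Write the sample in increasing order as $g_1(q)\le\dots\le g_r(q)$. In every case $g_1(q)\le u-1$ and $g_2(q)\ge l+1$. So each $g_j$ takes values in a shorter interval and is displayable. A person who observes $g_1,\dots,g_r$ displays $f$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{Universal}}
\emph{Construction.} Let $\delta>0$ be small in terms of $\varepsilon$ and $h$. Encode $Q$ by bit strings of a fixed length, so that every string encodes some state. Choose a Boolean function $\phi(q,\xi)$, where $\xi\in\{0,1\}^\ell$, such that for uniform $\xi$ the state encoded by $\phi(q,\xi)$ has law within $\delta$ of $P(q,\cdot)$. Choose functions $f_1,\dots,f_J$ into $S$ such that the empirical distribution of $f_1(q),\dots,f_J(q)$ is within $\delta$ of $\pi(q)$ for every $q$.

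We will choose $w$, $n'$, $n$ and $N$ in this order, each sufficiently large. Take $\ell$ \emph{coin} rings of length $n'$, whose first members supply $\xi$. Take a \emph{clock} ring of length $n\ge4w$, and call its bits $z_j=y_{1+(j-1)w}$, $j=1,\dots,4$, the \emph{taps}. An \emph{enabling circuit}, which reads only the taps and constants, computes
\[E_A=z_1\wedge\neg z_2,\qquad E_B=z_3\wedge\neg z_4,\]
each with one AND gate. It derives from these two gates all copies and negations of $E_A$ and $E_B$ that are needed.

There are two registers, $A$ and $B$, each holding a string. A register cell with data bit $x$ and enabling bit $E$ is
\[\mathrm{HOLD}(x\wedge E,\ x\vee\neg E).\]
Register $A$ has data $\phi(B,\xi)$ and enabling bit $E_A$. Register $B$ has data $A$ and enabling bit $E_B$. The cells of $B$ are on the lower rail and are read only through filters. These circuits, registers and filters form the processor. The display computes $f_1(B),\dots,f_J(B)$ as in Lemma~\ref{Display}. All remaining people form the crowd. It is split into $J$ nearly equal parts, and each person in part $j$ has the same neighbors as the output person for $f_j$. Put $T=2n$.

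Call a profile \emph{running} if the ruler is at equilibrium, the rings are in their cycles, and all processor gates are on their rails. By Lemma~\ref{Gates} this set cannot be left. To reach it, first treat the ruler and rings by Lemmas~\ref{Ruler} and~\ref{Rings}. Every cycle in the processor passes through a filter that reads $B$. Update these filters, then the rest of the processor in topological order, and then the filters again. By (F3), the profile is almost surely running from some time on. The rings then advance independently, since they use disjoint Poisson processes and their moves are forced.

\emph{Stages.} The taps rise in the order $z_1,\dots,z_4$ and then fall in the same order. These eight changes start \emph{stages} $1,\dots,8$ of a cycle. Each stage lasts at least $w$ moves of the clock. The formula for $E_A$ equals $1$ only in stage 1, and that for $E_B$ only in stage 3.

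Let $v$ be the number of people in the processor and display, and let $K=v^2W$. These numbers do not depend on $w,n',n,N$. A \emph{pass} occurs when the opportunities contain, as a subsequence, a fixed list of these $v$ people repeated $vW$ times. By (F2), an acyclic part whose inputs stay fixed during a pass is \emph{settled} afterwards, meaning that all its people are best-replying. Call a stage \emph{good} if it lasts at least $w/2$ and a pass occurs in its first $w/2$ time units. Write $\Gamma_j$ for a sum of $j$ independent exponential variables of mean one. If $w\ge8K$, then given the past, a stage fails to be good with probability at most
\begin{equation}
\Pr(\Gamma_w<w/2)+\Pr(\Gamma_K>w/2)\le e^{w/2}2^{-w}+e^{-w/4}2^K\le2e^{-w/8}.
\label{Bad}
\end{equation}

After a pass within a stage, and until that stage ends, the following holds.
\begin{enumerate}
\item[($\dagger$)] The enabling circuit is settled. In each register whose enabling bit is $0$, all the gates $x\wedge E$ show $0$ and all the gates $x\vee\neg E$ show $1$.
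\end{enumerate}
Suppose ($\dagger$) holds at the end of a stage, and a register's enabling formula is $0$ in both that stage and the next. Only one tap changes, so the AND gate computing this enabling bit has an input that stays at $0$. That gate does not move, and neither do the inputs of the register's HOLD gates. These inputs disagree, so the register keeps its value. Thus, once ($\dagger$) holds and while stages are good, $A$ can change only in stages 1 and 2, and $B$ only in stages 3 and 4.

Suppose also that $\xi$ is constant during stages 1 and 2. Then $A$ and the circuit feeding it settle in stage 1, with $A=\phi(B,\xi)$. In stage 2 each data bit $x$ is fixed. If $x=1$ then $x\vee\neg E$ stays at $1$, and if $x=0$ then $x\wedge E$ stays at $0$. So each cell remains at a best reply, and $A$ does not change. In the same way $B$ takes the value of $A$ in stage 3 and keeps it in stage 4. Hence \emph{the cycle replaces $B$ by $\phi(B,\xi)$}. The display is settled from time $w/2$ after the start of stage 4 until the next stage 3.

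\emph{Part (a).} Let $\theta\in\{0,\dots,2n-1\}$ be the number of clock moves since $z_1$ last rose. Let $R$ consist of the running profiles that satisfy ($\dagger$) and have $n^{2/3}\le\theta\le2n-n^{2/3}$. For large $n$, both enabling bits are then $0$. Let $q(X)$ be the state encoded by $B$. As $t\to\infty$, the phase $\theta$ becomes uniform. In this limit the probability that a tap changes during $[t-w/2,t]$ is at most $2w/n$. A pass occurs in that interval with probability at least $1-2e^{-w/8}$. This proves (a) for large $w$ and $n$.

\emph{Part (b).} Start at time $0$ from $X\in R$, with phase $\theta$. Let $s_1<s_2<\cdots$ be the times at which $z_1$ rises. Each of the following events has probability at least $1-\delta$, uniformly in $X$.
\begin{enumerate}
\item All stages beginning in $(0,s_{h+1})$ are good, and stages 1--3 of each of the first $h$ cycles last at most $4w$ in total. By~(\ref{Bad}) and Chebyshev's inequality, the probability of failure is at most $16(h+1)e^{-w/8}+3h/w$.
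\item For $j\le h+1$ we have $|s_j-(2nj-\theta)|\le n^{2/3}/2$. This follows from Chebyshev's inequality. It implies $s_j+n^{2/3}/2\le jT<s_{j+1}$ for $j\le h$.
\item No coin bit changes in any of the intervals $[s_j,s_j+4w]$, $j\le h$. To see this, condition on the clock. As $n\to\infty$, the time $s_1$ and the gaps $s_{j+1}-s_j$ tend to infinity in probability. So the coin phases at $s_1,\dots,s_h$ converge in total variation to independent uniform phases. For uniform phases the expected number of such changes is $4wh\ell/n'$.
\item For each $j\le h$, all but a fraction $\delta$ of the crowd receive at least $W$ opportunities in $[jT-n^{2/3}/4,\,jT]$. This follows from Markov's inequality, uniformly in the size of the crowd.
\end{enumerate}
Let $\xi_j$ be the coin bits at $s_j$. Let $q_0$ be the initial content of $B$, and put $q_j=\phi(q_{j-1},\xi_j)$. By the argument in item 3, we may assume that $(\xi_1,\dots,\xi_h)$ is within $\delta$ of uniform. So the states encoded by $q_1,\dots,q_h$ can be coupled to equal $Z_1,\dots,Z_h$, except with probability $(h+1)\delta$.

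On the four events, $B=q_j$ and the display is settled throughout $[jT-n^{2/3}/4,\,jT]$. By (F2), all but a fraction $\delta$ of the crowd are then at their prescribed styles at time $jT$. Take $N$ so large that the people outside the crowd, and the unequal sizes of its parts, contribute at most $\delta$. Then $\Vert\tilde p(jT)-\pi(q_j)\Vert\le3\delta$ for all $j\le h$. This proves (b). \qed

\subsubsection*{Proof of Corollary~\ref{Dichotomy}}
If $\lambda k\le1$, Theorem~\ref{Freeze} gives $\Pr(p(t+T)=p(t))\to1$, so an attainable sequence has $Y(1)=Y(0)$ almost surely.

Let $\lambda k>1$, let $Y$ be stationary, and fix an integer $h\ge1$ and $\delta\in(0,1)$. Round $Y$ to a finite $\delta$-net of $\Delta$. Let $\mu$ be the law of a block of $h+1$ consecutive rounded values, and let $Q$ be its support. Let $P_0$ give the conditional law of the block shifted by one, given the current block, and let $\pi$ read off the first entry of a block. Then $\mu$ is stationary for $P_0$, and under $\mu$ the first $h+1$ readings of the chain have law $\mu$.

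Let $P$ follow $P_0$ with probability $1-\delta/h$ and otherwise draw a fresh state from $\mu$. This changes the law of these readings by at most $\delta$. From any initial state, the $P$-chain is within $(1-\delta/h)^j$ of $\mu$ after $j$ steps. Choose $j$ so that this is at most $\delta$, and apply Theorem~\ref{Universal} with horizon $j+h$ at time $t-jT$. \qed

\subsubsection*{Proof of Corollary~\ref{Hard}}
Fix a deterministic machine that decides a PSPACE-complete language in polynomial space. Given an input, encode configurations by polynomially many bits, say $u$, and let halting configurations be their own successors. A state consists of a configuration, a counter modulo $2^u$ and an answer bit. The map $\phi$ increments the counter and advances the configuration. When the counter wraps around, it instead sets the answer bit according to whether the configuration is accepting, and restores the initial configuration. From any state, the answer bit is correct after $2^{u+1}$ steps and stays correct. The map $\phi$ has a circuit that can be constructed in polynomial time.

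Use the construction of Theorem~\ref{Universal} without coins. Let the display show style $0$ if the answer bit is $1$, and style $1$ otherwise. Then $K$ is polynomial. Take $w=8K+8u+C$ and $n$ approximately $Cw$, for a large constant $C$, and let the crowd be $99\%$ of the population. The network has polynomial size.

Put $h=2^{u+1}+2$. For large $t$, with probability close to one, the profile is running at time $t-4nh$, and the interval $[t-4nh,t]$ contains at least $h$ complete cycles and at most $24h+8$ beginnings of stages. By~(\ref{Bad}), the first $24h+8$ stages beginning after $t-4nh$ are all good except with probability $O(e^{-C/8})$. Every complete cycle after the first then applies $\phi$, so the answer bit becomes correct.

The phase at time $t$ is asymptotically uniform. So with probability close to one, $t$ lies in stages 4--8, at least $w$ time units after the start of stage 4. The display has then been settled for time $w/2$, during which any given crowd member receives $W$ opportunities with probability close to one. For large $C$, the expected share of the styles $0$ and $W$ is therefore eventually above $0.9$ if the input is accepted, and below $0.1$ otherwise. \qed

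\subsubsection*{Timers}
We now allow unrestricted degrees and assume best-reply dynamics. Take the ruler and one ring of length $n$, and let $z$ be the bit shown by $y_1$. Let $M$ be large. A \emph{group of mass $\alpha$} consists of $\lfloor\alpha M\rfloor$ people with the same neighbors. By Lemma~\ref{Display}, applied to constant functions, there are groups of any mass that eventually stay at any prescribed style. We call them constant groups. We consider only times after they have settled and the ring has entered its cycle.

For a person who observes only groups, the \emph{load} of a style is the total mass that she sees there. Her cost divided by $\lambda M$ is the load plus $O(1/M)$. So for large $M$ she chooses the least loaded style whenever it is least by a fixed margin. We describe the groups in the limit $M\to\infty$, with $n$ and the trajectory of $z$ on a bounded time interval held fixed. The errors that we suppress tend to zero in probability, uniformly over the interval and over the initial styles of the nonconstant groups. Write $\delta_x$ for the point mass at $x$.

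\begin{lemma}
\label{Timer}
For styles $x\ne y$ and $s\ge3$, there is a group of any prescribed mass, called a \emph{timer}, that behaves as follows in this limit.
\begin{enumerate}
\item[(a)] At time $t$ after a fall of $z$, and before the next rise, the fraction of its members away from $x$ is at most $e^{3-t}$.
\item[(b)] Suppose $z$ was $0$ for time at least $n/2$ before a rise. At time $t$ after that rise, and before the next fall, the distribution of its members is
\[\delta_x+\bigl(1-e^{-(t-s)}\bigr)_+(\delta_y-\delta_x)+O(e^{-n/2}),\]
with an absolute implied constant.
\end{enumerate}
The same holds with the roles of rises and falls exchanged.
\end{lemma}
\begin{proof}
Choose distinct styles $a,b\notin\{6,7,x,y\}$, and put $(a_0,\dots,a_5)=(6,7,a,b,x,y)$. We use five groups, numbered $0$ to $4$. The last is the timer and the others have mass one. Group $i$ will rest at $a_i$ and move to $a_{i+1}$ when triggered.

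Group $0$ consists of COPY gates reading $z$. For $i\ge1$, group $i$ observes group $i-1$, constant mass $\theta_i$ at $a_{i+1}$, and constant mass $2$ at every style other than $a_i$ and $a_{i+1}$. Take $\theta_1=\theta_2=\theta_3=1/2$ and $\theta_4=1-8e^{-s}>1/2$. The best reply of group $i$ is always $a_i$ or $a_{i+1}$. It is $a_{i+1}$ when the mass of group $i-1$ at $a_i$, minus its mass at $a_{i+1}$, exceeds $\theta_i$. It is $a_i$ when this difference is below $\theta_i$.

While a group has a fixed unique best reply, its mass at every other style decays as $e^{-t}$, by the law of large numbers for the members' first opportunities. After a fall, induction on $i$ shows that the best reply of group $i$ is $a_i$ at all times after $i\log2$. Since $4\log2<3$, this proves (a).

In (b), at the rise each group has only a fraction $O(e^{-n/2})$ away from its resting style. Suppose group $i-1$ changes its best reply to $a_i$ at time $t_{i-1}$, where $t_0=0$. Before that time, the difference that governs group $i$ is $O(e^{-n/2})$. Afterwards it equals $1-\beta e^{-(t-t_{i-1})}$ for a constant $\beta=1+O(e^{-n/2})$. Here we use $a_{i+1}\ne a_{i-1}$. The difference crosses $\theta_i$ exactly once, at
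\[t_i=t_{i-1}-\log(1-\theta_i)+O(e^{-n/2}).\]
The crossing has positive slope. So for finite $M$ the best reply of group $i$ is as described outside a time interval whose length vanishes as $M\to\infty$, and only a vanishing fraction of its members revise in that interval. This justifies the limit for each group in turn. Since $t_4=s+O(e^{-n/2})$, we obtain (b). To exchange rises and falls, start from $(a_0,a_1)=(7,6)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{RealTime}}
\emph{Necessity.} Each person independently receives no opportunity in $(t,t+s]$ with probability $e^{-s}$. By Chebyshev's inequality, $p_x(t+s)\ge e^{-s}p_x(t)-\delta$ for all $x$, except with probability at most $(W+1)/(N\delta^2)$. This event is unchanged by reflection. Let $\varepsilon\to0$ in the definition of attainability, and then let $\delta\to0$. We obtain $Y_x(s)\ge e^{-s}Y_x(0)$ almost surely. Stationarity and continuity give~(\ref{Speed}).

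\emph{Sufficiency, step 1: prescribing a best reply.} Let $x(\cdot)$ be a step function from $\mathbb R$ to $S$ with period $L$. Smooth the function $(W+1)^{-1}\mathbf 1-\delta_{x(t)}$ near its jumps. This gives a smooth $L$-periodic function $\Phi:\mathbb R\to\mathbb R^S$, with coordinates summing to zero, such that
\[\Phi_{x(t)}(t)=\Phi_y(t)-1\quad\text{for all }y\ne x(t),\]
except in \emph{transition windows} that are as short as we like. Choose an $L$-periodic step function $g$, also with coordinates summing to zero, that is within $1/10$ of $\Phi+\Phi'$ in every coordinate. These choices do not depend on $n$.

Put $D=n-n^{2/3}$ and write $g\,\mathbf 1_{[3,D)}=\sum_i v_i\mathbf 1_{[s_i,\infty)}$, with $s_i\in[3,D]$. By periodicity $\sum_i\Vert v_i\Vert_1=O(n)$. The coordinates of each $v_i$ sum to zero, so $v_i$ is a nonnegative combination of vectors $\delta_y-\delta_x$, with coefficients summing to at most $\Vert v_i\Vert_1$. For each term take a timer from $x$ to $y$ with delay $s_i$, whose mass is the coefficient. Let $\rho$ be the total load of these timers when they are at rest.

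Under the hypothesis of Lemma~\ref{Timer}(b), their load at time $t\in[\sqrt n,D]$ after a rise is
\[\rho+\sum_iv_i\bigl(1-e^{-(t-s_i)}\bigr)_++O(ne^{-n/2})=\rho+\int_3^te^{-(t-s)}g(s)\,ds+O(ne^{-n/2}).\]
Since $\int_3^te^{-(t-s)}(\Phi+\Phi')(s)\,ds=\Phi(t)-e^{3-t}\Phi(3)$, each coordinate is within $1/10+o(1)$ of $\rho+\Phi(t)$ as $n\to\infty$. By Lemma~\ref{Timer}(a), from time $\sqrt n$ after a fall until the next rise the load is $\rho+O(ne^{-\sqrt n})$.

Add a second such family of timers, triggered by falls. Add constant groups that make the total resting load the same at all styles. Consider a person who observes both families and these constant groups. Define the \emph{age} to be the time since $z$ last changed. Suppose $n$ is large and the preceding interval between changes lasted at least $n/2$. Then at every age $t\in[\sqrt n,D]$, her load is within $1/5$ of $\Phi(t)$, up to a constant common to all styles. Outside the transition windows her unique best reply is therefore $x(t)$.

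\emph{Step 2: periodic paths.} Let $\gamma:\mathbb R\to\Delta$ be measurable and $L$-periodic, and put
\[y(t)=\int_0^\infty e^{-s}\gamma(t-s)\,ds.\]
We show that $y(U+\cdot)$, with $U$ uniform on $[0,L)$, is attainable in real time. Approximating $\gamma$ in $L^1[0,L]$ approximates $y$ uniformly. We may therefore assume that $\gamma=J^{-1}\sum_{j\le J}\delta_{x_j(\cdot)}$ for $L$-periodic step functions $x_j$. Apply step 1 to each $x_j$, using the same ring. Add a crowd in $J$ equal parts, with part $j$ observing the groups built for $x_j$.

As $t\to\infty$, the law of the age $U'$ at time $t$ converges to the law with density $\Pr(\Gamma_n>u)/n$. As $n\to\infty$, its total variation distance from the uniform law on $[0,n]$ tends to zero. So $U'$ modulo $L$ is asymptotically uniform. With probability tending to one, $U'\in[2\sqrt n,D-h]$, the current interval between changes of $z$ lasts more than $D$, and the preceding one lasted at least $n/2$.

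A crowd member's style is a best reply to the sample she saw at her last opportunity. The time since that opportunity is exponential with mean one, independently across members and independently of the people they observe. By step 1 and the law of large numbers, the crowd's distribution at time $t+s$ is thus close to $y(U'+s)$. The errors come from the transition windows and from opportunities more than $\sqrt n$ in the past. The approximation is uniform over $s\in[0,h]$, because it holds on any finite grid and only a small fraction of people revise between adjacent points of a fine grid. Choose the transition windows, then $n$, then $M$, and finally the size of the crowd, which we make large compared with the rest of the network. All errors become as small as we wish.

\emph{Step 3: stationary processes.} Let $Y$ satisfy~(\ref{Speed}). The functions $e^tY_x(t)$ are nondecreasing and sum to $e^t$. Hence they are locally Lipschitz, and $Y+Y'\in\Delta$ almost everywhere. In particular, $Y$ lies in the space of $1$-Lipschitz paths in $\Delta$, which is compact under locally uniform convergence.

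Take independent copies $Y^1,Y^2,\dots$ of $Y$. Concatenate the restrictions of $Y^i+(Y^i)'$ to $[0,\Lambda)$ for $i=1,\dots,m$, and extend periodically. This defines $\gamma$, with period $L=m\Lambda$, and the associated path $y$ solves $y+y'=\gamma$. At time $u$ into the $i$th block, $y$ is therefore within $e^{-u}$ of $Y^i(u)$. For every continuous functional $\Psi$ on the space of paths, averaging over $U$ gives
\[\mathbb E_U\,\Psi\bigl(y(U+\cdot)\bigr)=\frac1m\sum_{i=1}^m\frac1\Lambda\int_0^\Lambda\Psi\bigl(Y^i(u+\cdot)\bigr)\,du+o(1),\]
where the error tends to zero as $\Lambda\to\infty$, uniformly in $m$ and in the sampled paths. By stationarity and the strong law of large numbers, the average on the right tends to $\mathbb E\,\Psi(Y)$ as $m\to\infty$. Almost surely this holds for all integers $\Lambda\ge1$ and all $\Psi$ in a countable dense family.

Fix such a realization. The law of $Y$ is then a weak limit of laws of the processes in step 2. By the Skorokhod representation theorem, $Y$ can be coupled with one of them so that the two are within $\varepsilon/2$ on $[0,h]$ with probability at least $1-\varepsilon/2$. Applying step 2 with accuracy $\varepsilon/2$ completes the proof. \qed

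\end{document}
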